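# Beyond the Stability Threshold: Which Asynchronous Schedules Preserve Minima Selection Along a Manifold of Minima?

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** One can compensate for stale gradients by lowering the learning rate until the same minima are linearly stable as in synchronous training. Overparameterized models have a continuum of stable minima, and linear stability does not say whether the two methods pick the same one.

**Contributions:** We study full-batch training with small gradient noise, started near a manifold of minima and driven by a weak force such as weight decay, in the limit where the force and the noise vanish. For periodic schedules that lose stability through a simple, transversally crossing root $\mu$, we find a necessary and sufficient condition. The schedule follows the path of synchronous gradient descent with the same threshold, on every loss for which that threshold is a regular level of the sharpness, if and only if $\mu^3\neq1$ or one explicit coefficient vanishes. Every fixed delay passes this test, with or without standard or shifted momentum. Adding synchronization can make it fail: two workers with a barrier every $N$ updates fail exactly when $N\equiv4\pmod 6$. We also prove that no learning rate preserves minima selection under bounded i.i.d. delays whose support contains two consecutive values.

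## 1 Introduction

In asynchronous training, a gradient may be applied several updates after its worker read the parameters. Most theory asks how this delay changes the convergence rate (Koloskova et al., 2022; Mishchenko et al., 2022). Giladi et al. (2020) asked how it changes the solution. They showed that with delay $\tau$, a minimum of sharpness $a$ loses linear stability when
$$\eta a=2\sin\frac{\pi}{4\tau+2},\tag{1}$$
and proposed to choose the learning rate $\eta$ so that the set of stable minima is unchanged. They left open what this implies during training, and what happens when some synchronization is added.

Two algorithms with the same stable minima need not select the same one. Training tends to raise the sharpness until it reaches the threshold (Cohen et al., 2021). Oscillations then appear, and their nonlinear feedback steers the parameters (Damian et al., 2023; Cohen et al., 2025). Asynchrony changes these oscillations. Their period is $2$ for gradient descent (GD) and $4\tau+2$ with delay $\tau$, and under random delays they have no fixed period. We therefore ask:

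*When does matching the stability threshold also match the minimum that training selects?*

We study this for a smooth loss $F+\varepsilon G$, where $F$ has a manifold of minima and $\varepsilon\to0$. Gradients are exact up to a small additive noise. Training starts near a stable minimum and runs for order $1/\varepsilon$ steps, long enough to travel a distance of order one.

**Contributions**

- We classify all periodic schedules that lose stability through a simple, transversally crossing root. Such a schedule preserves minima selection exactly when it is not *resonant*, a condition that can be checked on a scalar quadratic (Theorem 1). Any number of Hessian eigenvalues may reach the threshold together.
- Fixed delays are never resonant, with or without momentum. For almost every synchronous learning rate, the rule of Giladi et al. preserves the whole limiting path (Corollary 1).
- Partial synchronization can create resonance. A barrier after every second round does so for any number of workers above one. For two workers we classify all barrier periods (Corollary 2).
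- Under bounded i.i.d. delays that take two consecutive values, vanishingly small oscillations cannot hold back the sharpness (Theorem 2). No learning rate then reproduces synchronous training.

The closest results concern GD without delay. Cohen et al. (2025) introduced the limiting path, the *central flow*, by a heuristic argument. Berthier (2026) derived it for losses $F+\varepsilon G$ by the method of multiple scales, and we adopt that setting. The rigorous analyses of Damian et al. (2023), MacDonald & Vidal (2026) and Triggiano (2026) assume a single unstable direction. Lee & Lee (2026) observed empirically that the linear threshold predicts the final sharpness for several momentum methods. We know of no earlier nonlinear analysis of minima selection at the stability threshold of an asynchronous schedule.

## 2 Theoretical Analysis

### 2.1 Preliminaries and Problem Setup

**The loss:** Let $F,G\in C^\infty(\mathbb R^d)$, and let $M$ be a smooth embedded submanifold such that, for $\theta\in M$,
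$$\nabla F(\theta)=0,\qquad H(\theta):=\nabla^2F(\theta)\succeq0,\qquad\ker H(\theta)=T_\theta M .$$
An example is a least-squares loss whose Jacobian has full row rank at the interpolating solutions, with weight decay $G(x)=|x|^2/2$. We write $S(\theta)=\lambda_{\max}(H(\theta))$ for the sharpness and $P_\theta$ for the orthogonal projection onto $T_\theta M$.

A worker that reads $x$ returns
$$g=\nabla F(x)+\varepsilon\nabla G(x)+\sigma\xi ,$$
where the vectors $\xi$ are independent and uniform on the unit ball. The noise level $\sigma=\sigma(\varepsilon)$ is *admissible* if $\sigma^2/\varepsilon\to0$ and $\varepsilon\log(1/\sigma)\to0$. Its only role is to seed instabilities, and $\sigma=\varepsilon^{100}$ is allowed.

**The central flow:** For a matrix $\Sigma$, let $\nabla^3F[\Sigma]$ be the gradient of $x\mapsto\langle\nabla^2F(x),\Sigma\rangle$. A central flow at level $a>0$ is a Lipschitz curve $\bar\theta:[0,T]\to M$ with a bounded measurable $\Sigma(s)\succeq0$ such that, almost everywhere,
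$$\dot{\bar\theta}=-P_{\bar\theta}\nabla G(\bar\theta)-P_{\bar\theta}\nabla^3F(\bar\theta)[\Sigma],\qquad S(\bar\theta)\le a,\qquad (aI-H(\bar\theta))\Sigma=0.\tag{2}$$
This is the gradient flow of $G$ constrained to the minima of sharpness at most $a$.

The level $a$ is *regular* if $P_\theta\nabla^3F(\theta)[\Sigma]\ne0$ whenever $S(\theta)=a$, $0\ne\Sigma\succeq0$ and $(aI-H(\theta))\Sigma=0$. For a simple top eigenvalue, this says that $S$ has a nonzero gradient on $M$. Appendix A proves the following.

**Lemma 1.** *Almost every level is regular. If $a$ is regular and $S(\theta_0)\le a$, a central flow from $\theta_0$ exists for some $T>0$, and the curve $\bar\theta$ is unique for as long as it exists.*

**Periodic schedules:** The state is $X=(u,w)$, where $u\in\mathbb R^d$ and $w$ is a finite, possibly empty, list of vectors in $\mathbb R^d$. In one period, gradients $g^1,\dots,g^N$ are computed at points $x^1,\dots,x^N$, with
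$$x^j=u+\mathbf c_j^\top w+\sum_{i<j}l_{ji}g^i,\qquad u^+=u-\sum_j\eta_jg^j,\qquad w^+=Aw+\sum_j\mathbf b_jg^j .\tag{3}$$
Here $\eta_j>0$, the matrix $A$ has spectral radius below one, and all coefficients act identically on the $d$ coordinates. We put $\bar\eta=\sum_j\eta_j$ and index periods by $t$.

This covers any periodic order of reads, writes and barriers in which every gradient is applied after a bounded delay. In that case $w$ lists the pending gradients, and $u$ is the parameter vector after applying them all. It also covers momentum (Appendix D).

### 2.2 Nonlinear Stability Analysis

Run one period of (3) on the scalar loss $ax^2/2$ without noise. Then $X^+=\mathcal A(a)X$ and $x^j=\gamma_j(a)X$, and adding $\delta$ to $g^j$ changes $X^+$ by $\beta_j(a)\delta$. The matrix $\mathcal A$, the rows $\gamma_j$ and the columns $\beta_j$ are polynomials in $a$. By the chain rule, $\mathcal A'=\sum_j\beta_j\gamma_j$.

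**Definition 1 (Simple threshold).** The schedule has a simple threshold $a^*>0$ if:

1. all eigenvalues of $\mathcal A(a)$ are inside the unit circle for $0<a<a^*$;
2. the only eigenvalues of $\mathcal A(a^*)$ on the circle are an algebraically simple eigenvalue $\mu$ and its conjugate, which may coincide;
3. $\frac{d}{da}|\mu(a)|>0$ at $a^*$.

Let $r$ and $\ell$ be right and left eigenvectors for $\mu$ with $\ell r=1$, chosen real if $\mu$ is real. Put
$$r_j=\gamma_j(a^*)r,\qquad \ell_j=\ell\beta_j(a^*),\qquad \kappa=\sum_j\ell_j\bar r_j^{\,2}.\tag{4}$$
Thus $r_j$ is the amplitude of the critical oscillation at the $j$-th read, and $\ell_j$ is the effect of the $j$-th gradient on that oscillation. The derivative of $\mu(a)$ at $a^*$ is $\mu'=\sum_j\ell_jr_j\neq0$.

We call the schedule **resonant** if $\mu^3=1$ and $\kappa\ne0$. Scaling the learning rate rescales $a^*$ and $\kappa$ and leaves $\mu$ unchanged, so resonance does not depend on the learning rate.

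**Definition 2 (Preserving minima selection).** A schedule with threshold $a^*$ preserves minima selection if
$$\max_{t\le T/(\varepsilon\bar\eta)}\Big(|u_t-\bar\theta(\varepsilon\bar\eta t)|+|w_t|\Big)\longrightarrow0\quad\text{in probability as }\varepsilon\to0.\tag{5}$$
This must hold for every $(F,G,M)$ for which $a^*$ is regular, every central flow on $[0,T]$ at level $a^*$, every admissible noise level, and all deterministic initial states tending to $(\bar\theta(0),0)$.

**Theorem 1.** *A periodic schedule with a simple threshold preserves minima selection if and only if it is not resonant.*

GD with learning rate $\eta_0$ has $a^*=2/\eta_0$ and $\mu=-1$, so it satisfies (5). Definition 2 therefore says that the schedule follows the same path as GD with the same threshold.

Sufficiency is proved in Appendix B. We construct an energy that combines the distance to the central flow with the size of the oscillation. One normalization cancels the exchange between these two parts, for all unstable directions at once. The remaining cubic terms average out unless the schedule is resonant. Appendix C shows that in the resonant case these terms can make the oscillation amplify itself.

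**Relation to previous results:** The cases $\mu^3=1$ are among the strong resonances of bifurcation theory, and removing non-resonant terms is the usual normal-form step (Kuznetsov, 2004). Here the number of critical directions can change along the path, and the estimates must hold for order $1/\varepsilon$ steps. We therefore work with an energy inequality that needs no gap between the top Hessian eigenvalues.

#### 2.2.1 The Interaction Between Delay and Momentum

Let $g_t$ be the gradient read at $x_t$, let $0\le m<1$, and consider
$$v_{t+1}=m\,v_{t+1-k}-\eta(1-m)g_{t-\tau},\qquad x_{t+1}=x_t+v_{t+1}.\tag{6}$$
Standard momentum has $k=1$. The shifted momentum of Giladi et al. has $k=\tau+1$.

**Corollary 1.** *For every $\tau\ge0$, $m\in[0,1)$ and $k\in\{1,\tau+1\}$, method (6) has a simple threshold and preserves minima selection.*

*In particular, suppose $2/\eta_0$ is a regular level and the noise is admissible. Take $m=0$ and*
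$$\eta=\eta_0\sin\frac{\pi}{4\tau+2}.$$
*Start both (6) and GD with learning rate $\eta_0$ within $o(1)$ of a minimum of sharpness at most $2/\eta_0$, with $o(1)$ pending gradients and velocities. If the central flow from that minimum exists on $[0,T]$, then*
$$\sup_{s\le T}\Big|x_{\lfloor s/(\varepsilon\eta)\rfloor}-x^{\rm GD}_{\lfloor s/(\varepsilon\eta_0)\rfloor}\Big|\longrightarrow0\quad\text{in probability.}$$

**Implications:** In this regime, the learning rate, delay and momentum affect the path only through $a^*$ and the speed at which the path is traversed. Once the thresholds are matched, every continuous function of the parameters, including a continuous test loss, has the same limit for the two methods.

#### 2.2.2 The Effects of Synchronization

Let $n$ workers read a common point $x_0$, proceed in round robin, and meet at a barrier after $N$ updates. Within a period, update number $i=0,\dots,N-1$ subtracts $\eta$ times a gradient read at $x_{\max(i-n+1,\,0)}$.

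**Corollary 2.** *The following schedules have simple thresholds.*

1. *For every $n\ge2$, a barrier after every second round ($N=2n$) gives $\eta a^*=4/(n+1)$ and does not preserve minima selection.*
2. *For $n=2$ and any $N\ge1$, the schedule preserves minima selection if and only if $N\not\equiv4\pmod6$.*

Both corollaries are proved in Appendix D.

**Implications:** A barrier after every round is synchronous training, and no barrier at all is a fixed delay. Both preserve minima selection, while a schedule between them does not. Linear analysis would favor that schedule, since $4/(n+1)$ exceeds the value of $\eta a^*$ for both of the others.

#### 2.2.3 The Effects of Stochastic Delay

Giladi et al. also considered
$$x_{t+1}=x_t-\eta\big(\nabla F(x_{t-\tau_t})+\varepsilon\nabla G(x_{t-\tau_t})+\sigma\xi_t\big),\tag{7}$$
written here in our setting, with i.i.d. delays $\tau_t$ independent of the noise. They found numerically that the expected iterate has a threshold much like (1). Individual runs behave differently. Let $t_\rho$ be the first time at which $\operatorname{dist}(x_t,M)>\rho$.

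**Theorem 2.** *Suppose the delays are bounded and their support contains two consecutive integers. Let $\eta>0$, and let $0\le\sigma\le\varepsilon^{1/2+c_0}$ for some $c_0>0$. Let $\phi:[0,T]\to M$ solve the unconstrained flow $\dot\phi=-P_\phi\nabla G(\phi)$, and let the initial history tend to $\phi(0)$. There is a constant $C$ such that, for all small $\delta>0$ and all $0<\rho\le\delta/2$,*
$$\limsup_{\varepsilon\to0}\ \Pr\Big(|x_t-\phi(\varepsilon\eta t)|>\delta\ \text{ for some }t<t_\rho\text{ with }t\le T/(\varepsilon\eta)\Big)\le\frac{C\rho^2}{\delta}.$$

The proof is in Appendix E.

**Implications:** The theorem places no bound on the sharpness along $\phi$. A run either ignores the stability threshold or leaves $M$ in a spike whose size does not vanish with $\varepsilon$. The constant $C$ depends on the delay distribution, so the spikes may be small when the delay is nearly constant.

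**Relation to previous results:** Bursts under multiplicative noise are known as on-off intermittency (Platt et al., 1993). Wu et al. (2018) and Mulayoff & Michaeli (2024) use mean-square stability to describe the minima available to SGD. Under Theorem 2, vanishingly small oscillations enforce neither the mean threshold nor the mean-square threshold.

## 3 An Explicit Example

The failures above can change the parameters permanently. In coordinates $x=(p,q,y)$, take
$$F=\frac a2e^{p}(y+by^2)^2+e^qy^4,\qquad G=-p .\tag{8}$$
The global minima of $F$ form the plane $M=\{y=0\}$. The sharpness is $ae^p$, and every level is regular. The central flow at level $a$ is stationary at the origin. So GD with learning rate $2/a$ and admissible noise, started within $o(1)$ of the origin, stays within $o(1)$ of it for $T/\varepsilon$ steps.

Since $\partial_qF=e^qy^4\ge0$ and $\partial_qG=0$, any spike in $y$ lowers $q$, and no gradient raises it again.

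**Proposition 1.** *Consider the loss (8).*

1. *For a resonant schedule with simple threshold $a^*=a$, there are $b$, $\delta>0$ and initial states tending to the origin with the following property. For admissible noise and every $T>0$, the $q$-coordinate of $u_{\lfloor T/\varepsilon\rfloor}$ is below $-\delta$ with probability tending to one.*
2. *For delays and noise as in Theorem 2, any $b$, any $\eta,T>0$, and initial history tending to the origin,*
$$\lim_{\delta\to0}\liminf_{\varepsilon\to0}\Pr\big(|x_{\lfloor T/\varepsilon\rfloor}|>\delta\big)=1 .$$

Part 1, proved in Appendix C, gives the necessity in Theorem 1. Part 2 is proved in Appendix E.

## 4 Discussion

**Motivation.** Learning-rate rules for asynchronous training are meant to recover the solution of synchronous training. Linear stability shows only that this solution remains available.

**Conclusions.** In the regime studied here, matching thresholds is enough for every fixed delay, and for every non-resonant periodic schedule with a simple threshold. It can fail under resonance and under random delays. Whether minima selection can be preserved thus depends on the pattern of the delays, however large or small they are.

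**Future Directions.** Our results are asymptotic and concern the slow phase near a manifold of minima. They do not cover the initial descent, minibatch noise of fixed size, or thresholds that are not simple. The resonant counterexample uses a chosen loss and a chosen vanishing initial perturbation, so it remains to be seen how often resonance matters in real networks. Delays generated by random worker speeds are correlated and need a separate analysis.

# Appendix

Throughout, $c$ and $C$ are positive constants that do not depend on $\varepsilon$ and may change from line to line.

## A The Central Flow (Lemma 1)

**Regular levels.** Consider the smooth function $(\theta,V)\mapsto\operatorname{tr}(V^\top H(\theta)V)$ on $M\times\{V\in\mathbb R^{d\times d}:\|V\|_F=1\}$. If $(\theta,\Sigma)$ violates regularity at level $a$ and $\operatorname{tr}\Sigma=1$, then $(\theta,\Sigma^{1/2})$ is a critical point with value $a$. By Sard's theorem, such values have measure zero.

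**Existence.** Fix a compact neighborhood $U$ of $\theta_0$ in $M$. Regularity and compactness give $c,\delta>0$ such that
$$|P_\theta\nabla^3F(\theta)[\Sigma]|\ge c\operatorname{tr}\Sigma\tag{9}$$
whenever $\theta\in U$, $S(\theta)\le a+\delta$, and $\Sigma\succeq0$ is supported on the eigenspaces of $H(\theta)$ with eigenvalue at least $a$.

For large $L$, let $\theta^L$ be the gradient flow on $M$ of $G+\frac L2\operatorname{tr}(H-aI)_+^2$ from $\theta_0$. It solves the differential equation in (2) with $\Sigma^L=L(H-aI)_+$. While it stays in $U$, the energy identity gives
$$\int|\dot\theta^L|^2\,ds+\tfrac L2\operatorname{tr}(H(\theta^L)-aI)_+^2\le C .$$
So it stays in $U$ for a time independent of $L$, and $S(\theta^L)\le a+O(L^{-1/2})$. By (9), $\Sigma^L$ is bounded in $L^2$.

Along a subsequence, $\theta^L$ converges uniformly, and $\dot\theta^L$ and $\Sigma^L$ converge weakly. The limit satisfies (2), because $\|(H-aI)\Sigma^L\|\le CL^{-1/2}\|\Sigma^L\|$.

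For almost every $s$, the function $s'\mapsto\langle H(\bar\theta(s')),\Sigma(s)\rangle$ is maximal at $s'=s$. Hence $\dot{\bar\theta}$ is orthogonal to $P\nabla^3F[\Sigma]$, and both are bounded by $|\nabla G|$. So $\bar\theta$ is Lipschitz, and $\Sigma$ is bounded by (9).

**Uniqueness.** Let $\theta\in M$ be near $\bar\theta=\bar\theta(s)$, and put $e=\theta-\bar\theta$. We have $\langle H(\theta)-H(\bar\theta),\Sigma\rangle\le(S(\theta)-a)\operatorname{tr}\Sigma$ and $e-P_{\bar\theta}e=O(|e|^2)$. Taylor's formula gives
$$\langle e,P_{\bar\theta}\nabla^3F(\bar\theta)[\Sigma]\rangle\le C\big((S(\theta)-a)_++|e|^2\big).\tag{10}$$
Given two flows, apply (10) to each, with the other in the role of $\theta$. Their difference satisfies $\frac d{ds}|e|^2\le C|e|^2$, so it stays zero. ∎

## B Non-Resonant Schedules (Sufficiency in Theorem 1)

### B.1 Coordinates

Fix a compact neighborhood $U\subset M$ of the path $\bar\theta$. On $U$, the nonzero eigenvalues of $H$ are at least some $a_{\min}\in(0,a^*)$. Let $\pi$ be the nearest-point projection onto $M$, which is smooth near $U$. We describe a state by
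$$\theta=\pi(u),\qquad z=(u-\theta,w).$$
If $y$ is small and normal to $M$ at $\theta$, then $\pi(\theta+y)=\theta$ and $D\pi(\theta+y)=P_\theta+O(|y|)$.

Let $(\theta^\circ,z^\circ)$ be the state after one period with $\varepsilon=\sigma=0$. The vector $u-\theta-\sum_j\eta_jH(\theta)(x^j-\theta)$ is normal at $\theta$, so only the nonlinear part of the gradients moves the projection:
$$\theta^\circ=\theta-\tfrac12\sum_j\eta_jP_\theta\nabla^3F(\theta)[x^j-\theta,x^j-\theta]+O(|z|^3).\tag{11}$$
Expanding the actual step in $\varepsilon$ and $\sigma$ gives
$$\begin{aligned}\theta^+&=\theta^\circ-\varepsilon\bar\eta P_\theta\nabla G(\theta)+\sigma\xi'+O(\varepsilon|z|+\varepsilon^2+\sigma^2),\\ z^+&=z^\circ+\sigma\xi''+O(\varepsilon+\sigma^2),\end{aligned}\tag{12}$$
where $\xi'$ and $\xi''$ are bounded and have mean zero given the state.

For a matrix-valued function $\varphi(a)$, we write $\varphi(H)$ for the operator that acts as $\varphi(a)$ on the components lying in the $a$-eigenspace of $H$.

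### B.2 A Quadratic Form That Extends to the Threshold

Let $\Pi$ be the spectral projection of $\mathcal A(a^*)$ onto its eigenvalues inside the unit circle. For a constant $c_1>0$ and $0<a<a^*$, set
$$D(a)=c_1\big((a^*-a)I+\Pi^\top\Pi\big),\qquad Q(a)=\sum_{t\ge0}(\mathcal A(a)^t)^\top D(a)\mathcal A(a)^t .$$
Then $Q\succeq D$ and
$$Q-\mathcal A^\top Q\mathcal A=D.\tag{13}$$

The function $Q$ extends analytically across $a^*$. To see this, let $E_\nu(a)$ be the spectral projections for $\nu\in\{\mu(a),\bar\mu(a)\}$. Terms of the series that involve the other eigenvalues converge uniformly near $a^*$. The remaining terms sum to $E_\nu^\top DE_{\nu'}/(1-\nu\nu')$. A denominator vanishes at $a^*$ only if $\nu'=\bar\nu$, and its zero is then simple by Definition 1. The numerator also vanishes there, since $D(a^*)E_{\nu'}(a^*)=0$.

Multiplying (13) at $a^*$ on the left by $\bar r^\top$ shows that $\bar r^\top Q(a^*)$ is a multiple of $\ell$:
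$$\bar r^\top Q(a^*)=\lambda\ell,\qquad \lambda=\lim_{a\uparrow a^*}\frac{\bar r(a)^\top D(a)r(a)}{1-|\mu(a)|^2}>0 .\tag{14}$$
Here $r(a)$ is the eigenvector for $\mu(a)$ that continues $r$. A null vector of $Q(a^*)$ is annihilated by $\Pi$, $\ell$ and $\bar\ell$, so $Q(a^*)\succ0$.

The number $\lambda$ is proportional to $c_1$. Also $\operatorname{Re}(\bar\mu\mu')>0$, and some $r_j$ is nonzero. We can therefore choose $c_1$ so that
$$\lambda\operatorname{Re}(\bar\mu\mu')=\tfrac12\sum_j\eta_j|r_j|^2 .\tag{15}$$

Finally, $\mathcal A(0)=\operatorname{diag}(1,A)$. Let $\tilde{\mathcal A}(0)=\operatorname{diag}(0,A)$ and $\tilde{\mathcal A}(a)=\mathcal A(a)$ for $a>0$, and define $Q(0)$ by the same series with $\tilde{\mathcal A}(0)$. On $\{0\}\cup[a_{\min},a^*]$, the function $Q$ is positive definite and agrees with a smooth function on $\mathbb R$.

### B.3 The Energy Inequality

**Lemma 2.** *Suppose the schedule is not resonant. For $\hat\theta\in U$ with $S(\hat\theta)\le a^*$, put $e=\theta-\hat\theta$ and $R=|e|+|z|$. There is a function*
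$$W_{\hat\theta}(\theta,z)=\tfrac12|e|^2+\tfrac12\langle z,Q(H(\hat\theta))z\rangle+\Psi_{\hat\theta}(e,z),$$
*where $\Psi$ is a cubic form of degree at least two in $z$ with coefficients smooth in $\hat\theta$, such that for small $R$, uniformly in $\hat\theta$, we have $cR^2\le W_{\hat\theta}\le CR^2$ and*
$$W_{\hat\theta}(\theta^\circ,z^\circ)-W_{\hat\theta}(\theta,z)\le\big(CR^2-c\,(a^*-S(\hat\theta))\big)|z|^2.\tag{16}$$

*Proof.* Let $H$, $P$ and $F_3$ denote the Hessian, the tangent projection and the third derivative at $\hat\theta$. Put $\mathbf A=\tilde{\mathcal A}(H)$, $\mathbf Q=Q(H)$ and $\mathcal D=\langle z,D(H)z\rangle$. Then
$$\mathcal D\ge c_1(a^*-S(\hat\theta))|z|^2,\qquad |(H-a^*I)z|+|\Pi z|\le C\sqrt{\mathcal D}.$$

*Reduction to the critical oscillation.* Write $\approx$ for equality up to $O(\sqrt{\mathcal D})$. Let $\zeta=\ell z$ if $\mu$ is real and $\zeta=2\ell z$ otherwise. Then $\zeta\in\mathbb C^d$ and $z-\Pi z=\operatorname{Re}(r\otimes\zeta)$. For any $\varphi$ that is Lipschitz on $\{0\}\cup[a_{\min},a^*]$,
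$$\varphi(H)z\approx\operatorname{Re}(\varphi(a^*)r\otimes\zeta).$$
Put $v^j=\gamma_j(H)z$ and $\psi^j=\beta_j(H)^\top\mathbf Q\mathbf Az$. The projection $P$ is itself a function of $H$ that vanishes at $a^*$. Using (14), we get
$$v^j\approx\operatorname{Re}(r_j\zeta),\qquad \psi^j\approx\lambda\operatorname{Re}(\mu\bar\ell_j\zeta),\qquad P\mathbf Q\mathbf Az\approx0.\tag{17}$$

*Expansion of one period.* We have $x^j-\theta=v^j+O(R|z|)$, and so
$$g^j=H(x^j-\theta)+n^j+O(R^2|z|),\qquad n^j=F_3[e,v^j]+\tfrac12F_3[v^j,v^j].$$
By (11),
$$\theta^\circ-\theta=-\tfrac12\sum_j\eta_jPF_3[v^j,v^j]+O(R|z|^2).$$
Also $\mathcal A(H)z-\mathbf Az=(P(u-\theta),0)$, which is $O(|e||z|)$. It follows that
$$z^\circ=\mathbf Az+\sum_j\beta_j(H)n^j+(Py',0)+O(R^2|z|)\tag{18}$$
for some $y'=O(R|z|)$.

Let $W_2=\frac12|e|^2+\frac12\langle z,\mathbf Qz\rangle$ and $\mathcal E=\sqrt{\mathcal D}\,R|z|+R^2|z|^2$. By (13), (18), the last relation in (17), and $Pe=e+O(|e|^2)$, the change in $W_2$ is
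$$-\tfrac12\mathcal D+\sum_j\langle\psi^j,n^j\rangle-\tfrac12\sum_j\eta_jF_3[e,v^j,v^j]+O(\mathcal E).$$
By (17), this equals $-\frac12\mathcal D+\Phi(e,\zeta)+O(\mathcal E)$, where
$$\begin{aligned}\Phi(e,\zeta)={}&\sum_jF_3\Big[e,\ \operatorname{Re}(r_j\zeta),\ \operatorname{Re}\big((\lambda\mu\bar\ell_j-\tfrac12\eta_jr_j)\zeta\big)\Big]\\&+\frac\lambda2\sum_jF_3\Big[\operatorname{Re}(r_j\zeta),\ \operatorname{Re}(r_j\zeta),\ \operatorname{Re}(\mu\bar\ell_j\zeta)\Big].\end{aligned}$$

*Removing the cubic terms.* Expand $\Phi=\sum_{i=-3}^3\Phi_i$, where $\Phi_i$ collects the monomials whose degree in $\zeta$ minus degree in $\bar\zeta$ equals $i$. We claim that $\Phi_i=0$ whenever $\mu^i=1$. Let
$$B=\sum_j\bar r_j\big(\lambda\mu\bar\ell_j-\tfrac12\eta_jr_j\big)=\lambda\mu\overline{\mu'}-\tfrac12\sum_j\eta_j|r_j|^2 .$$

- We have $\Phi_0=\frac12(\operatorname{Re}B)F_3[e,\zeta,\bar\zeta]$, which is zero by (15).
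- If $\mu^2=1$, all coefficients are real and $B=0$. The first sum in $\Phi$ is then a multiple of $B$, so $\Phi_{\pm2}=0$.
- If $\mu^3=1$, non-resonance gives $\kappa=0$. Then $\Phi_3=\frac\lambda{16}\mu\bar\kappa F_3[\zeta,\zeta,\zeta]$ and its conjugate $\Phi_{-3}$ vanish.
- If $\mu=1$, the whole second sum is a multiple of $\kappa=0$, so $\Phi_{\pm1}=0$.

This proves the claim. The real cubic form $\Psi=\sum_{i:\,\mu^i\ne1}\Phi_i/(1-\mu^i)$ therefore satisfies
$$\Psi(e,\mu\zeta)-\Psi(e,\zeta)=-\Phi(e,\zeta).$$
In one period, $e$ changes by $O(|z|^2)$, and $\zeta$ becomes $\mu\zeta+O(\sqrt{\mathcal D}+R|z|)$ by (18). So $\Psi$ changes by $-\Phi+O(\mathcal E)$, and $W=W_2+\Psi$ changes by
$$-\tfrac12\mathcal D+O(\mathcal E)\le-\tfrac14\mathcal D+CR^2|z|^2 .$$
This gives (16). The two-sided bound on $W$ follows from $\mathbf Q\succeq cI$. ∎

### B.4 Tracking the Central Flow

Let $\bar\theta_t=\bar\theta(\varepsilon\bar\eta t)$ and $R_t=|\theta_t-\bar\theta_t|+|z_t|$. Fix a small $\rho>0$. Let $t_*$ be the minimum of $\lfloor T/(\varepsilon\bar\eta)\rfloor$ and the first time at which $R_t>\rho$. Then $R_{t_*}\le C\rho$ for small $\varepsilon$. It suffices to prove that $R_{t_*}\to0$ in probability.

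**Step 1: The total oscillation is bounded.** We claim that
$$\mathbb E\sum_{t<t_*}|z_t|^2\le C.\tag{19}$$
Each state $(\bar\theta(s),0)$ has a neighborhood on which the right side of (16) is at most $-c|z|^2$ for a suitable fixed $\hat\theta$. If $S(\bar\theta(s))<a^*$, take $\hat\theta=\bar\theta(s)$.

Otherwise, consider the vectors $P\nabla^3F[\Sigma]$, where $\Sigma\succeq0$ has trace one and is supported on the top eigenspace. They form a compact convex set, which avoids zero by regularity. A separating vector is a tangent direction along which $S$ has a negative directional derivative. Moving a small distance $\delta$ in that direction gives $\hat\theta$ with $a^*-S(\hat\theta)\ge c\delta$. On a $\delta$-neighborhood we have $R^2=O(\delta^2)$, so a small fixed $\delta$ works.

By compactness, if $\rho$ is small, $[0,T]$ splits into finitely many intervals, each served by one $\hat\theta$. On each of them, for $t<t_*$, (12) bounds the conditional expected increment of $W_{\hat\theta}$ by $-c|z_t|^2+C\varepsilon$. Since $W_{\hat\theta}$ is bounded, summing proves (19).

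**Step 2: Unstable minima are left quickly.** Choose $j$ with $\ell_j\ne0$, and let $\ell(a)$ be the left eigenvector that continues $\ell$. Choose $\delta_0>0$ so that $|\mu(a)|>1$ and $\ell(a)\beta_j(a)\ne0$ for $a\in(a^*,a^*+\delta_0]$. We take $\rho$ small enough that $S(\theta_t)\le a^*+\delta_0$ for $t<t_*$.

Let $\theta'\in U$ have sharpness $a\in(a^*,a^*+\delta_0]$. We claim that there are an open ball around $(\theta',0)$ and $L=O(\log(1/\sigma))$ such that a run started anywhere in the ball leaves it within $L$ periods with probability at least $1/2$. We use the coupling argument of Jin et al. (2017).

The Jacobian at $(\theta',0)$ is $J=\mathcal A(H(\theta'))$. Split the state space as $E^u\oplus E^c$, according to eigenvalues of modulus above one and at most one. In suitable norms, $J$ expands $E^u$ by at least $\Lambda_1$ and has norm at most $\Lambda_2$ on $E^c$, with $1<\Lambda_2<\Lambda_1$. Let $v$ be a unit top eigenvector of $H(\theta')$. The vector $\beta_j(a)\otimes v$ is not in $E^c$, so it lies in the interior of a cone $\{|\Delta^c|\le K|\Delta^u|\}$.

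Consider two runs whose noises agree, except that $\xi^j$ in the first period differs by $sv$. After that period, their difference is $\Delta=\sigma s(\beta_j(a)\otimes v+o(1))$. While both remain in the ball, $\Delta^+=(J+o(1))\Delta$. The $o(1)$ terms are uniformly small when the ball and $\varepsilon$ are small. Hence $\Delta$ stays in the cone, and $|\Delta^u|$ grows by at least $\Lambda_2$ per period.

If both runs stay for $L$ periods, then $|s|\le C\Lambda_2^{-L}/\sigma$. The noise has bounded density and bounded support, so by Fubini's theorem the probability of staying is at most $C\Lambda_2^{-L}/\sigma$. This proves the claim.

**Step 3: Little time is spent above the threshold.** Fix $\delta\in(0,\delta_0)$ and let $Z=\{\theta\in U:a^*+\delta\le S(\theta)\le a^*+\delta_0\}$. Cover $Z\times\{0\}$ by finitely many balls from Step 2. This gives $\rho'>0$ and $L=O(\log(1/\sigma))$ with the following property. Given $\theta_t\in Z$ and $t<t_*$, with conditional probability at least $1/2$, either $t_*\le t+L$ or
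$$|\theta_{t'}-\theta_t|+|z_{t'}|\ge\rho'\quad\text{for some }t'\in[t,t+L].$$
Before $t_*$ we have $|\theta_{i+1}-\theta_i|\le C(|z_i|^2+\varepsilon+\sigma)$, and $L(\varepsilon+\sigma)\to0$. So if $t_*>t+L$, the displayed event forces $\sum_{i=t}^{t+L}|z_i|^2\ge c$. Therefore
$$\tfrac12\Pr(t<t_*,\ \theta_t\in Z)\le\Pr(t<t_*\le t+L)+C\,\mathbb E\sum_{i=t}^{t+L}|z_i|^2\mathbf 1_{i<t_*},$$
with $C$ depending on $\delta$. Summing over $t$ and using (19), the expected time in $Z$ before $t_*$ is $O(L)=o(1/\varepsilon)$. Since $\delta$ is arbitrary,
$$\varepsilon\,\mathbb E\sum_{t<t_*}(S(\theta_t)-a^*)_+\to0.\tag{20}$$

**Step 4: Conclusion.** Let $W_t=W_{\bar\theta_t}(\theta_t,z_t)$. All first derivatives of $W-\frac12|e|^2$, including those in $\hat\theta$, are $O(|z|)$. By (12) and (16), for $t<t_*$,
$$\begin{aligned}\mathbb E_tW_{t+1}-W_t\le{}& CW_t|z_t|^2+\big\langle\theta_t-\bar\theta_t,\ -\varepsilon\bar\eta P_{\theta_t}\nabla G(\theta_t)-(\bar\theta_{t+1}-\bar\theta_t)\big\rangle\\&+C(\varepsilon|z_t|+\varepsilon^2+\sigma^2).\end{aligned}$$
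Write $\bar\theta_{t+1}-\bar\theta_t$ as the integral of (2) and apply (10). This gives
$$\mathbb E_tW_{t+1}\le\big(1+C(|z_t|^2+\varepsilon)\big)W_t+d_t,$$
where
$$d_t=C\big(\varepsilon(S(\theta_t)-a^*)_++\varepsilon|z_t|+\varepsilon^2+\sigma^2\big).$$
By Cauchy–Schwarz and (19), $\varepsilon\,\mathbb E\sum_{t<t_*}|z_t|=O(\sqrt\varepsilon)$. Together with (20) and $\sigma^2=o(\varepsilon)$, this shows that $\mathbb E\sum_{t<t_*}d_t\to0$.

Let $\Gamma_t=\prod_{i<t}(1+C(|z_i|^2+\varepsilon))$. Stopped at $t_*$, the process $W_t/\Gamma_t-\sum_{i<t}d_i$ is a supermartingale. Since $W_0\to0$, we get $\mathbb E[W_{t_*}/\Gamma_{t_*}]\to0$. By (19), $\Gamma_{t_*}$ is bounded in probability. Hence $W_{t_*}\to0$ in probability, and so does $R_{t_*}$. ∎

## C Resonant Schedules (Proposition 1, Part 1)

Use the loss (8) with $a=a^*$. Near the origin, $\partial_yF=a(y+py+3by^2)$ and $\partial_pF=ay^2/2$, up to terms of degree at least three.

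Let $p,q$ now denote the first two coordinates of $u$, and let $X^y$ collect the $y$-coordinates of the state. Put $\zeta=\chi\ell X^y$, with $\chi=1$ if $\mu=1$ and $\chi=2$ otherwise. Let $s$ collect $\Pi X^y$ and the $p$- and $q$-coordinates of $w$. We give $s$ a norm in which its linearized dynamics is a strict contraction.

Write $\rho=\operatorname{Re}\zeta$, and consider the region
$$\varepsilon^{1/4}\le\rho\le\rho_1,\qquad|\operatorname{Im}\zeta|\le\rho/2,\qquad|p|,|q|\le\rho,\qquad|s|\le\rho^{3/2}.\tag{21}$$
We choose $b$ first, then a small $\rho_1$, and then let $\varepsilon\to0$. In this region $\varepsilon+\sigma=o(\rho^2)$ uniformly. The workers read $y^j=\operatorname{Re}(r_j\zeta)+O(\rho^{3/2})$, and
$$\zeta^+=\mu\zeta+\chi a\sum_j\ell_j\Big(p\operatorname{Re}(r_j\zeta)+3b\big(\operatorname{Re}(r_j\zeta)\big)^2\Big)+O(\rho^{5/2}+\varepsilon+\sigma),$$
where the implied constants may depend on $b$.

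Let primes denote the state three periods later. If $\mu\ne1$, the terms in $\zeta^2$ and $|\zeta|^2$ cancel over three periods, because $1+\mu+\mu^2=0$. What remains of the $b$-term is $\frac92ab\mu^2\kappa\bar\zeta^2$. If $\mu=1$, then $\zeta$ is real and the $b$-term is $9ab\kappa\zeta^2$.

Multiplying $r$ by $\nu\ne0$ multiplies $\kappa$ by $\bar\nu^2/\nu$. Since $\kappa\ne0$, we may normalize $r$, independently of $b$, so that this term equals $b\bar\zeta^2$. Then
$$\zeta'=\zeta+b\bar\zeta^2+E,\qquad |E|+|p'-p|+|q'-q|\le C_0\rho^2 ,$$
where $C_0\ge1$ does not depend on $b$, provided $\rho_1$ and $\varepsilon$ are small. Take $b=4C_0$. Then
$$\rho+2C_0\rho^2\le\rho'\le2\rho,\qquad |\operatorname{Im}\zeta'|\le(1-2b\rho)|\operatorname{Im}\zeta|+C_0\rho^2\le\rho'/2 .$$
Also $|p'|,|q'|\le\rho'$, and $|s'|\le(1-c)\rho^{3/2}+O(\rho^2)\le\rho^{3/2}$. So (21) is preserved until $\rho$ exceeds $\rho_1$.

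Start with $\zeta=\varepsilon^{1/4}$, $p=q=0$ and $s=0$. Every three periods, $\rho$ increases by at least $\sqrt\varepsilon$, so it enters $[\rho_1/2,\rho_1]$ within $O(\varepsilon^{-1/2})$ periods. Some $r_j$ is nonzero, so during the next three periods a worker reads a point with $|y|\ge c\rho_1$. The resulting gradient of $F$ lowers $q$ by at least $2\delta$, for a constant $\delta>0$.

No gradient of $F$ raises $q$, and $G$ does not affect it. The accumulated noise in $q$ at time $\lfloor T/\varepsilon\rfloor$ has mean zero and variance $O(\sigma^2/\varepsilon)\to0$. Hence $q<-\delta$ at that time with probability tending to one. ∎

## D Characteristic Roots

### D.1 Fixed Delay and Momentum (Corollary 1)

In (6), let $w$ list the last $\tau$ gradients and the last $k$ velocities. Then $w^+=Aw+\mathbf bg$ and $x^+=x+\mathbf c^\top w+c'g$, where the eigenvalues of $A$ are zero or $k$-th roots of $m$. The variable $u=x+\mathbf c^\top(I-A)^{-1}w$ changes by $(c'+\mathbf c^\top(I-A)^{-1}\mathbf b)g$. This is the steady velocity under a constant gradient, namely $-\eta g$. So (6) has the form (3) with $N=1$.

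The characteristic polynomial of $\mathcal A(a)$ is $z^k(\varphi(z)+\alpha)$, where
$$\varphi(z)=z^\tau(z-1)(1-mz^{-k}),\qquad\alpha=\eta(1-m)a .$$
For small $\alpha>0$ all roots are inside the unit circle, since the root near one is $1-\alpha/(1-m)+O(\alpha^2)$. The point $z=1$ is never a root. At every other point of the circle,
$$\operatorname{Re}\frac{z\varphi'(z)}{\varphi(z)}=\tau+\frac12+k\operatorname{Re}\frac{mz^{-k}}{1-mz^{-k}}>\tau+\frac12-\frac k2\ge0.\tag{22}$$
Along a root, $d\log z/d\log\alpha=\varphi/(z\varphi')$. So every root on the circle is simple and crosses outward transversally. In particular, stability is never regained once it is lost.

For $0<\omega\le\pi$, the argument of $\varphi(e^{i\omega})$ is
$$\frac\pi2+\Big(\tau+\frac12\Big)\omega+\arg(1-me^{-ik\omega}).$$
By (22) it increases strictly from $\pi/2$. It is at least $\pi$ at $\omega=\pi/(2\tau+1)$, where $k\omega\le\pi$. So the lowest crossing frequency satisfies $0<\omega_0\le\pi/(2\tau+1)$, with equality if $m=0$ or $\tau=0$.

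Crossings at higher frequencies occur at strictly larger $\alpha$. For $k=1$, this holds because $|\varphi(e^{i\omega})|$ is increasing. For $k=\tau+1$, a root satisfies $z^k=m-\alpha/(1-z^{-1})$, and taking moduli gives
$$\frac1{4\sin^2(\omega/2)}=\frac{1-m^2+m\alpha}{\alpha^2}.$$
The left side decreases in $\omega$, and the right side decreases in $\alpha$.

The threshold is therefore simple, with $\mu=e^{i\omega_0}$. We have $\omega_0=\pi$ for $\tau=0$ and $\omega_0\le\pi/3$ otherwise, so $\mu^3\ne1$ and Theorem 1 applies. For $m=0$ we recover (1), which goes back to Levin & May (1976). The comparison with GD follows because both methods track the same central flow and $x_t=u_t+O(|w_t|)$. ∎

### D.2 Barriers (Corollary 2)

No gradient is pending at a barrier, so $\mathcal A$ is a scalar and we take $r=\ell=1$. Put $\alpha=\eta a$ and $x_0=1$.

**Two rounds.** In the first round, $x_i=1-i\alpha$. The second-round gradients are read at $x_1,\dots,x_n$, so
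$$\mathcal A=1-2n\alpha+\tfrac12n(n+1)\alpha^2 .$$
The minimum of this polynomial is $1-2n/(n+1)>-1$. So the threshold is simple, with $\alpha=4/(n+1)$ and $\mu=1$.

The $j$-th gradient of the first round has $r_j=1$ and $\ell_j=-\eta(1-(n-j+1)\alpha)$. The $i$-th gradient of the second round has $r_{n+i}=1-i\alpha$ and $\ell_{n+i}=-\eta$. Hence
$$-\frac\kappa\eta=\sum_{i=1}^n\big[(1-i\alpha)+(1-i\alpha)^2\big]=\frac{4n(n-1)}{3(n+1)}\ne0 .$$

**Two workers.** Define $h_{-1}=0$, $h_0=1$ and $h_{i+1}=h_i-\alpha h_{i-1}$. The gradient in update $i$ is read at $h_i$, and its effect on $x_N$ is $-\eta h_{N-1-i}$. So
$$\mathcal A=h_{N+1},\qquad -\kappa/\eta=K_N:=\sum_{i=0}^{N-1}h_i^2h_{N-1-i}.$$
For $0<\alpha<1$, the identity $h_{i+2}=(1-\alpha)h_{i+1}-\alpha^2h_{i-1}$ shows by induction that $|h_i|<1$ for all $i\ge2$.

For $\alpha\ge1$, define $\omega\in[\pi/3,\pi/2)$ by $2\sqrt\alpha\cos\omega=1$. Then $h_i=\alpha^{i/2}\sin((i+1)\omega)/\sin\omega$, and
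$$2\alpha\frac{d}{d\alpha}\log|h_{N+1}|=N+1-\cot^2\omega+(N+2)\cot\omega\,\cot((N+2)\omega).\tag{23}$$
At $\alpha=1$, the sequence $h_0,h_1,\dots$ repeats the block $1,1,0,-1,-1,0$. There are three cases.

- If $N\not\equiv1\pmod3$, the threshold is $\alpha=1$, where (23) is at least $2N/3>0$. We have $\mu=-1$ for $N\equiv2,3$ and $\mu=1$ for $N\equiv0,5\pmod6$.
- If $N=1$, the schedule is GD.
- If $N\equiv1\pmod3$ and $N\ge4$, put $\psi=(N+2)(\omega-\pi/3)$. As $\alpha$ grows from one, $\psi$ reaches $\omega$ at a finite $\alpha$. Until then, $|h_{N+1}|=\alpha^{(N+1)/2}\sin\psi/\sin\omega$ rises from zero to a value above one, and (23) is positive. So the threshold is simple and has $0<\psi<\omega$. We have $\mu=-1$ for $N\equiv1$ and $\mu=1$ for $N\equiv4\pmod6$. In the latter case, $h_N$ has the sign of $\sin(\psi-\omega)$, which is negative.

It remains to compute $K_N$ when $\mu=1$. We have $K_{-1}=K_0=0$ and $K_{N+1}=K_N-\alpha K_{N-1}+h_N^2$. Substitution into this recurrence verifies that
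$$\alpha(\alpha^2+4\alpha-1)K_N=(\alpha+3)(h_{N+1}^2-h_{N+1})-2(1+\alpha)h_Nh_{N+1}+2\alpha h_N^2+2h_N .$$
When $h_{N+1}=1$, this reduces to
$$K_N=\frac{2h_N(h_N-1)}{\alpha^2+4\alpha-1}.$$
It vanishes for $N\equiv0,5\pmod 6$, where $h_N=1$ and $h_N=0$ respectively. It is positive for $N\equiv4\pmod 6$. Theorem 1 completes the proof. ∎

## E Stochastic Delay (Theorem 2 and Proposition 1, Part 2)

Let $\bar\tau$ be the largest delay, and let $j$ and $j+1$ lie in the support. For each $\tau$ in the support, let $\mathcal A_\tau(a)$ be the companion matrix of $x_{t+1}=x_t-\eta ax_{t-\tau}$, acting on $(x_t,\dots,x_{t-\bar\tau})$. Write $\mathcal A$ for this matrix with a random delay, and $\mathcal A^{(k)}$ for a product of $k$ independent copies. Fix $\nu\in(1,2)$ with $(\varepsilon+\sigma)^\nu=o(\varepsilon)$.

### E.1 A Linear Alternative

**Lemma 3.** *For every $a>0$, at least one of the following holds:*

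1. *there is a symmetric, possibly indefinite, matrix $V$ with $\mathbb E[\mathcal A^\top V\mathcal A]-V\prec0$;*
2. *$\mathbb E\|\mathcal A^{(k)}\|^\nu\to0$ as $k\to\infty$.*

*Proof.* We first show that the matrices $\mathcal A_\tau$ have no common invariant subspace $E$ other than zero and the whole space. Number the coordinates from $0$ to $\bar\tau$.

If some vector of $E$ has different coordinates $j$ and $j+1$, applying $\mathcal A_j-\mathcal A_{j+1}$ puts the first basis vector in $E$. Its iterates span the whole space. Otherwise, every orbit of $\mathcal A_{\bar\tau}$ in $E$ corresponds to a scalar sequence that is eventually constant, and hence eventually zero since $a>0$. As $\mathcal A_{\bar\tau}$ is invertible, $E=0$. Taking orthogonal complements gives the same property for the transposes.

Suppose the first alternative fails. Separate the subspace $\{\mathbb E[\mathcal A^\top V\mathcal A]-V\}$ from the negative definite cone. This gives $0\ne\Sigma\succeq0$ with $\mathbb E[\mathcal A\Sigma\mathcal A^\top]=\Sigma$. The range of $\Sigma$ is a common invariant subspace, so $\Sigma\succ0$. In the norm $\|v\|_\Sigma^2=v^\top\Sigma v$, the squared norm of $v$ under successive multiplication by independent copies of $\mathcal A^\top$ is a martingale.

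Suppose some $v\ne0$ keeps its norm under all such products. Its orbit spans the whole space, so all products are uniformly bounded. In particular, the powers of $\mathcal A_{j+1}$ are bounded. Appendix D.1 then gives
$$\eta a\le2\sin\frac\pi{4j+6}<2\sin\frac{\pi}{4j+2},$$
so the powers of $\mathcal A_j$ tend to zero. This contradicts the choice of $v$.

By compactness, there is therefore a $k$ such that, for every unit vector $v$, the martingale is not almost surely constant at time $k$. Strict Jensen's inequality and compactness give
$$\mathbb E\|(\mathcal A^{(k)})^\top v\|_\Sigma^\nu\le(1-c)\|v\|_\Sigma^\nu .$$
Iterating this bound proves the second alternative. ∎

### E.2 Proof of Theorem 2

Work over a compact neighborhood $U\subset M$ of $\phi$. Put
$$\theta_t=\pi(x_t),\qquad z_t=(x_t-\theta_t,\dots,x_{t-\bar\tau}-\theta_t),\qquad \Delta=|z|^2+\varepsilon+\sigma .$$
As in Appendix B.1,
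$$\begin{aligned}\theta^+&=\theta-\varepsilon\eta P_\theta\nabla G(\theta)+\sigma\xi'+O(|z|^2+\varepsilon^2+\sigma^2),\\ z^+&=\mathcal A(H(\theta))z+O(\Delta),\end{aligned}\tag{24}$$
where $\xi'$ is bounded and has conditional mean zero.

The first block of $z$ has no tangent component. We may therefore set the first column of $\mathcal A(0)$ to zero without changing (24). The resulting matrix is nilpotent, so the first alternative of Lemma 3 also holds at $a=0$.

The spectrum of $H$ on $U$ lies in a set $\mathcal I=\{0\}\cup[a_{\min},a_{\max}]$ with $a_{\min}>0$. The subset $\mathcal I_0$ where the first alternative fails is compact. By Lemma 3, continuity and submultiplicativity, there is a $k$ such that $\mathbb E\|\mathcal A^{(k)}(a)\|^\nu\le1/(2d)$ on a neighborhood of $\mathcal I_0$ in $(0,\infty)$. Choose a smooth $\chi$ with $0\le\chi\le1$, supported in that neighborhood and equal to one near $\mathcal I_0$. A partition of unity gives a smooth symmetric $V(a)$ with
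$$\mathbb E[\mathcal A^\top V\mathcal A]-V\preceq-(1-\chi^2)I\quad\text{on }\mathcal I .$$

With $H=H(\theta)$ and $\hat z=\chi(H)z$, define
$$Y(\theta,z)=\langle z,V(H)z\rangle+\sum_{i=0}^{k-1}\mathbb E\,|\mathcal A^{(i)}(H)\hat z|^\nu .$$
Under the linear step $z\mapsto\mathcal A(H)z$ with $\theta$ fixed, the first term changes in expectation by at most $-|z|^2+|\hat z|^2$. The second telescopes, and changes by
$$\mathbb E|\mathcal A^{(k)}(H)\hat z|^\nu-|\hat z|^\nu\le-\tfrac12|\hat z|^\nu ,$$
because $H$ has at most $d$ eigenvalues.

The remaining terms of (24), including the motion of $\theta$, add at most
$$C(\Delta|z|+\Delta|\hat z|^{\nu-1}+\Delta^\nu)\le\tfrac14|z|^2+\tfrac14|\hat z|^\nu+C\Delta^\nu ,$$
by Young's inequality. Since $\nu<2<2\nu$, for small $|z|$ we obtain
$$\mathbb E_tY_{t+1}-Y_t\le-\tfrac12|z_t|^2+C(\varepsilon+\sigma)^\nu .\tag{25}$$

Let $t_*$ be the minimum of $t_\rho$, $\lfloor T/(\varepsilon\eta)\rfloor$, and the first time at which $|\theta_t-\phi(\varepsilon\eta t)|>\delta/2$. For small $\varepsilon$, every update before $t_*$ has size $O(\rho)$, so $|z_t|\le C\rho$ for $t\le t_*$. Hence $Y_{t_*}\ge-C\rho^2$, while $Y_0\to0$. Summing (25) gives
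$$\mathbb E\sum_{t<t_*}|z_t|^2\le C\rho^2+o(1).$$
The martingale $\sum\sigma\xi'$ in (24) tends to zero uniformly in $L^2$, by Doob's inequality and $\sigma^2=o(\varepsilon)$. The discrete Grönwall inequality now yields
$$\mathbb E\max_{t\le t_*}|\theta_t-\phi(\varepsilon\eta t)|\le C\rho^2+o(1).$$
Before $t_\rho$ we have $|x_t-\theta_t|\le\rho\le\delta/2$. The event in Theorem 2 therefore forces this maximum to exceed $\delta/2$, and Markov's inequality completes the proof. ∎

### E.3 Proof of Proposition 1, Part 2

For the loss (8), the unconstrained flow is $\phi(s)=(s,0,0)$. Fix a small $\delta_1<\eta T/2$. By Theorem 2, outside an event of probability $C\rho^2/\delta_1+o(1)$, the run stays within $\delta_1$ of $\phi$ at all times $t<t_\rho$ with $t\le T/\varepsilon$. Consider such a run, and let $t_1=\lfloor T/\varepsilon\rfloor$.

If $t_\rho>t_1$, the run ends at distance at least $\eta T/2$ from the origin. If $t_\rho=t_1$, it ends at distance at least $\rho$.

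Otherwise, put $t=t_\rho$. Either $|y_{t-\tau_t}|>\rho/2$, or one of the preceding $\bar\tau$ updates changed $y$ by at least $\rho/(2\bar\tau)$. In both cases, a gradient read in a bounded region at a point with $|y|\ge c\rho$ is applied by time $t_1$. It lowers $q$ by at least $c\rho^4$. As in Appendix C, only the noise can raise $q$, and its total tends to zero in probability.

So the final distance from the origin is at least $c\rho^4$ with probability at least $1-C\rho^2/\delta_1-o(1)$. Letting $\rho\to0$ proves the claim. ∎
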